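# A Short Proof That Random Sampling Preserves Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chaudhuri and Mishra showed that a random sample of a table is private if the sampling frequency is small enough compared with the number of rare values. We give a short proof of their theorem. A symmetry argument shows that a sample is private whenever it contains only a small fraction of the rows of each value. Markov's inequality shows that such a sample is likely. The proof uses no binomial coefficients and quotes no concentration bound. It also gives more: with $t\ge1$ rare values, the frequency can be as large as $\epsilon\delta/(2t)$, which removes a logarithmic factor and is optimal up to a constant.

## 1 Introduction

Statistical agencies often publish a random sample of their records in place of the full table. The hope is that nobody can learn much about an individual who may not even have been sampled. Chaudhuri and Mishra [3, Theorem 3] made this precise by relating the safe sampling frequency to the number of rare values in the table. This paper asks how little is needed to prove their theorem with all of its constants.

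### 1.1 Motivating Examples

Suppose that 1000 people share a value and the sample shows it 50 times. Each of them was then sampled with conditional probability $1/20$. Nearly all the ways of producing this sample never touch a given person's row, so changing that row cannot make the sample much less likely.

If only two people share a value and the sample shows it once, the conditional probability is $1/2$. Changing one row can now halve the probability of the sample. In both examples, what matters is the *fraction* of a value's rows that were sampled.

### 1.2 The Model

A table $T$ has $n$ rows, which take $k$ distinct values. The sanitizer keeps each row independently with probability $p$. It publishes the values of the kept rows in uniformly random order. This list is the sample $S$.

### 1.3 Privacy

The attacker knows all the rows but one. We require that, except with probability $\delta$, the published sample be almost equally likely whatever that row contains. More generally, the attacker may be missing $c$ rows. Section 3 gives the definition.

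### 1.4 Discussion

The proof in [3] divides the values into rare, infrequent and common ones, and places a different condition on each class. It then goes through the classes three times: to show that a ratio of binomial coefficients is finite, to bound that ratio, and to show that the conditions probably hold.

We keep its plan of defining a good sample, but impose the same condition on every value: at most a fraction $\theta$ of its rows are sampled. The privacy argument then has no cases. Rare values are allowed to appear in the sample, and rarity enters only in the final union bound.

### 1.5 Contributions

**Privacy.** Section 4 proves the main theorem of [3] from two lemmas of a few lines each. The result is stronger in two ways:

- The privacy parameter drops from $\max(2(p+\epsilon),6p)$ to $2(p+\epsilon)$.
- The bound on $p$ imposed by rare values grows by a factor of at least $2\log(2k/\delta)$.

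Section 5 treats the extension to $c$ rows [3, Theorem 7], which claims a likelihood ratio of at most $1+\epsilon'$ for an explicit $\epsilon'$. We prove this claim when $\epsilon'\le1$, and prove the bound $e^{\epsilon'}$ in general. An example shows that the claim as printed can fail when $\epsilon'$ is large.

**Utility.** Dividing a value's sample count by $np$ gives an unbiased estimate of its relative frequency, with variance at most $1/(np)$. At $p=\epsilon\delta/(2t)$, the standard deviation is therefore at most $\sqrt{2t/(n\epsilon\delta)}$.

## 2 Related Work

We group earlier work by whether the sanitizer publishes a randomized version of the data or noisy answers to queries.

### 2.1 Input Perturbation

The model, the privacy definition and the good-sample strategy are due to Chaudhuri and Mishra [3]. Shlomo and Skinner [9] discuss their conditions for survey microdata. Li, Qardaji and Su [7] show that sampling followed by safe $k$-anonymization is differentially private. Gehrke, Hay, Lui and Pass [6] develop the general idea that sampling protects an individual who is interchangeable with many others.

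The closest argument we know is Bharadwaj and Cormode's analysis of sampling followed by the suppression of small counts [2]. Their mechanism is different, but their bad event already asks whether more than a fixed fraction of a value's rows were sampled, so that idea is not new here. They compute a ratio of binomial probabilities, invoke the relative-entropy form of the Chernoff–Hoeffding bound, and estimate the relative entropy in a further lemma to get explicit constants. We replace the first step by symmetry and the other two by a one-line expectation. That expectation is an instance of the classical exponential-moment method [4], with weights chosen so that nothing remains to be optimized.

For a Bayesian synthetic-data mechanism, Menicucci, Beraha, Favaro and Lazzarini [8] also use a fractional threshold. They obtain a failure bound that is independent of the value's count and has the same shape as our $p/\epsilon$ in Lemma 2.

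### 2.2 Output Perturbation

Dwork, McSherry, Nissim and Smith [5] introduced the indistinguishability definition on which [3] builds. Section 5 uses their technique of changing one row at a time. Lemma 1 starts from the fact that an omitted row cannot influence the output. This is also the starting point of privacy amplification by subsampling [1, 7], where the sample is passed to a mechanism that is already private.

## 3 Preliminaries

### 3.1 Privacy Definition

Write $\Pr[S\mid T]$ for the probability that the sanitizer outputs $S$ on input $T$. Let $T_{\{i\to v\}}$ be $T$ with row $i$ set to $v$. Likewise, let $T_{\{P\to V\}}$ be $T$ with the rows in $P$ set to the values $V$. The new values need not occur in $T$.

**Definition 1** ([3]). *Sampling from $T$ is $(c,\epsilon,\delta)$-private if, with probability at least $1-\delta$, the sample $S$ drawn from $T$ satisfies*

$$\Pr[S\mid T_{\{P\to V\}}]\le(1+\epsilon)\Pr[S\mid T_{\{P\to V'\}}]\tag{1}$$

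*simultaneously for all sets $P$ of $c$ rows and all assignments $V,V'$.*

Taking $V$ to be the true assignment shows that all the probabilities in (1) are positive. So (1) is equivalent to the bound on their ratio used in [3].

### 3.2 Some Notation

Let $n_v$ and $s_v$ be the numbers of occurrences of $v$ in $T$ and in $S$. Throughout, $\epsilon>0$, $0<\delta<1$, logarithms are natural, and

$$\alpha=\delta/2,\qquad L=\log(k/\alpha).$$

Since $\alpha<\frac12$, we have

$$L>\log2>\tfrac12\qquad\text{and}\qquad\log\frac1{1-\alpha}\le\frac{\alpha}{1-\alpha}\le2\alpha.\tag{2}$$

## 4 $(1,\epsilon,\delta)$-privacy

Call a value of $T$ *rare* if it occurs fewer than $2L/\epsilon$ times.

**Theorem 2.** *Let $T$ have $t$ rare values. If*

$$p\le\epsilon,\qquad p+\epsilon\le\tfrac12,\qquad tp\le\alpha\epsilon,$$

*then sampling from $T$ with frequency $p$ is $(1,2(p+\epsilon),\delta)$-private.*

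This contains Theorem 3 of [3]. That theorem asserts $(1,\max(2(p+\epsilon),6p),\delta)$-privacy when $p+\epsilon<\frac12$ and

$$p\le\epsilon\quad\text{if }t=0,\qquad\qquad p\le\frac{\epsilon\log\frac1{1-\alpha}}{4tL}\quad\text{if }t>0.$$

In the second case, (2) gives $p\le\alpha\epsilon/t\le\epsilon$. So the hypotheses of Theorem 2 hold in both cases.

**Definition 3.** *A sample $S$ is $\theta$-good for $T$ if $s_v\le\theta n_v$ for every value $v$.*

Lemma 1 says that good samples are private, and Lemma 2 bounds the chance that a given value spoils the sample.

**Lemma 1.** *If $S$ is $\theta$-good for $T$, then for every row $i$ and all values $v,v'$,*

$$(1-\theta)\Pr[S\mid T_{\{i\to v\}}]\le\Pr[S\mid T_{\{i\to v'\}}].$$

*Proof.* Let $q$ be the probability that row $i$ is omitted and the output is $S$. It does not depend on the value in row $i$, so $q\le\Pr[S\mid T_{\{i\to v'\}}]$.

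In $T_{\{i\to v\}}$, row $i$ is one of $m\ge n_v$ rows with value $v$. When the output is $S$, exactly $s_v$ of these rows were kept, and by symmetry each is equally likely to be among them. Hence

$$q=\Big(1-\frac{s_v}{m}\Big)\Pr[S\mid T_{\{i\to v\}}]\ge(1-\theta)\Pr[S\mid T_{\{i\to v\}}].\qquad\square$$

**Lemma 2.** *Suppose that $p\le\epsilon$ and $\gamma=2(p+\epsilon)\le1$, and let $\theta=\gamma/(1+\gamma)$. For every value $v$ of $T$,*

$$\Pr[s_v>\theta n_v]\le\min\big(p/\epsilon,\ e^{-\epsilon n_v/2}\big).$$

*Proof.* The first bound is Markov's inequality for $s_v$, since $\mathbb E[s_v]=pn_v$ and $\theta\ge\gamma/2\ge\epsilon$.

The second is Markov's inequality for $W=2^{s_v-\gamma(n_v-s_v)}$, which exceeds $1$ exactly when $s_v>\theta n_v$. Each of the $n_v$ rows contributes an independent factor to $W$, equal to $2$ if the row is kept and $2^{-\gamma}$ otherwise. By convexity on $[0,1]$, $2^{-\gamma}\le1-\gamma/2=1-p-\epsilon$. So each factor has mean at most

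$$2p+(1-p)(1-p-\epsilon)=1-\epsilon+p(p+\epsilon)\le1-\epsilon/2,$$

and $\mathbb E[W]\le e^{-\epsilon n_v/2}$. $\square$

*Proof of Theorem 2.* Apply the first bound of Lemma 2 to the rare values and the second to the others. The sample fails to be $\theta$-good with probability at most

$$tp/\epsilon+ke^{-L}\le\alpha+\alpha=\delta.$$

If it is $\theta$-good, Lemma 1 gives (1) with the factor $1/(1-\theta)=1+2(p+\epsilon)$. $\square$

The main proof is now complete. A version of the example in [3, Observation 6] shows that the bound on $p$ has the right order.

**Observation 4.** *Let $p\le\epsilon$, $\gamma=2(p+\epsilon)\le1$, $\delta\le\frac12$ and $t\ge1$. There is a table with $t$ rare values on which $(1,\gamma,\delta)$-privacy requires $p\le8\epsilon\delta/t$.*

*Proof.* Let $T$ consist of $t$ values, each occurring $m=\lceil1/\gamma\rceil$ times. They are rare because $m<\frac1{2\epsilon}+1\le\frac1\epsilon<\frac{2L}\epsilon$.

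Suppose that $v$ appears in $S$. Take a row $i$ with value $v$ and a value $w$ absent from $T$. The table $T_{\{i\to w\}}$ can produce $S$ only by omitting row $i$, so the proof of Lemma 1 gives

$$\frac{\Pr[S\mid T_{\{i\to w\}}]}{\Pr[S\mid T]}=1-\frac{s_v}m\le1-\frac1m<\frac1{1+\gamma}.$$

Thus every nonempty sample violates the privacy inequality. We must therefore have $1-\delta\le(1-p)^{tm}\le e^{-pt/\gamma}$, which gives $p\le\frac\gamma t\log\frac1{1-\delta}\le8\epsilon\delta/t$. $\square$

## 5 $(c,\epsilon,\delta)$-privacy

Lemma 1 also handles an attacker who is missing $c$ rows. Put

$$\eta=1+\frac{\epsilon c}{2L},\qquad\beta=\max(p+\epsilon,3p),\qquad\theta=\eta\beta,\qquad\epsilon'=2c\theta.$$

In this section, a value of $T$ is *rare* if it occurs fewer than $2L/\epsilon+c=2\eta L/\epsilon$ times. The parameter $\epsilon'$ and the hypotheses below are those of [3, Theorem 7].

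**Theorem 5.** *Let $T$ have $t$ rare values, and let $\eta(p+\epsilon)<\frac12$. Suppose that*

$$p\le\epsilon\quad\text{if }t=0,\qquad\qquad p<\frac{\epsilon\log\frac1{1-\alpha}}{4t\eta L}\quad\text{if }t>0.$$

*Then sampling from $T$ with frequency $p$ is $(c,e^{\epsilon'}-1,\delta)$-private. If $\epsilon'\le1$, it is $(c,\epsilon',\delta)$-private.*

Call $S$ *good near $T$* if it is $\theta$-good for every table that differs from $T$ in at most $c$ rows. As in Section 4, the hypotheses and (2) imply $p\le\epsilon$. Hence $\theta\le\frac32\eta(p+\epsilon)<\frac34$.

**Lemma 3.** *If $S$ is good near $T$, then for every set $P$ of $c$ rows and all $V,V'$,*

$$(1-\theta)^c\Pr[S\mid T_{\{P\to V\}}]\le\Pr[S\mid T_{\{P\to V'\}}].$$

*Proof.* Change $V$ into $V'$ one row at a time. Every table along the way agrees with $T$ outside $P$, so Lemma 1 applies at each step. $\square$

**Lemma 4.** *Under the hypotheses of Theorem 5, the sample is good near $T$ with probability at least $1-\delta$.*

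*Proof.* At most $2t\eta L/\epsilon$ rows have rare values. One of them is kept with probability at most $2pt\eta L/\epsilon\le\frac12\log\frac1{1-\alpha}\le\alpha$.

Next, $\beta\log2\ge\frac\beta2+\frac\beta6\ge p+\frac\epsilon2$. For each value $v$ of $T$ that is not rare, Markov's inequality for $2^{s_v}$ therefore gives

$$\Pr[s_v>\beta n_v]\le\big((1+p)2^{-\beta}\big)^{n_v}\le e^{-\epsilon n_v/2}\le\alpha/k.$$

So with probability at least $1-\delta$, every value $v$ appearing in $S$ has $n_v\ge2L/\epsilon+c$ and $s_v\le\beta n_v$. The first inequality gives $n_v/(n_v-c)\le\eta$, and the second then gives $s_v\le\theta(n_v-c)$. Changing at most $c$ rows leaves at least $n_v-c$ copies of $v$, so $S$ is good near $T$. $\square$

*Proof of Theorem 5.* By Lemmas 3 and 4, with probability at least $1-\delta$ all the likelihood ratios are at most $(1-\theta)^{-c}$. The inequality $e^{-2x}\le1-x$ holds at $x=0$ and $x=\frac34$, and so between them by convexity. Thus $(1-\theta)^{-c}\le e^{\epsilon'}$. If $\epsilon'\le1$, Bernoulli's inequality gives $(1-\theta)^c\ge1-\epsilon'/2\ge1/(1+\epsilon')$. $\square$

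Theorem 7 of [3] states $(c,\epsilon',\delta)$-privacy with no restriction on $\epsilon'$. Some restriction is necessary.

**Observation 6.** *The hypotheses of Theorem 5 alone do not imply $(c,\epsilon',\delta)$-privacy.*

*Proof.* Let $T$ consist of 200 zeros, and take $c=100$, $p=\epsilon=\frac1{10}$ and $\delta=2e^{-5}$. Then $L=5$, $\eta=2$, $t=0$ and $\epsilon'=120$, and the hypotheses hold.

Compare $T$ with the table in which 100 rows are changed to ones. A sample of $s$ zeros has likelihood ratio $\binom{200}s\big/\binom{100}s\ge2^s$ (infinite if $s>100$). This exceeds $121$ when $s\ge7$. Since $s$ has mean 20 and variance 18, Chebyshev's inequality gives $\Pr[s\ge7]\ge1-18/14^2>0.9>\delta$. $\square$

## 6 Future Work

Theorem 2 and Observation 4 leave a factor of 16 between the sufficient and the necessary sampling frequencies, and we have not tried to find the best constant. Lemma 1 relies on rows with equal values being interchangeable. It would be useful to have an equally short argument for survey designs in which such rows are sampled with different probabilities.
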